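# Startup Acquisitions: Private Information and Technology Hoarding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benkert, Letina, and Liu (2025) argue that a firm that preemptively buys a startup hoards its people but not its technology, because technology can be resold to a better-matched rival. In their model there are two match levels, and they are revealed before resale. We determine how far this conclusion extends when two rivals with i.i.d., privately known matches bargain voluntarily over a cash sale, and each extra unit of the holder's profit costs the rival $\rho\in(0,1)$. With two levels, resale can still be efficient. With $k$ levels and fixed $\rho$, the best bargaining procedure realizes in the worst case a share of order $k(1-\rho)^k$ of the gains from reallocation, however ownership is divided. We find this share exactly if $\rho\ge 1/2$, if ownership is equal, or if $k$ is at most three or sufficiently large, and within a factor of two otherwise. For bounded matches we find the worst case up to constants, regardless of the number of levels. For Pareto matches with tail index in $(1,1/(1-\rho)]$, the technology is never resold.

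## 1 Introduction

A firm may buy a startup that it has little use for, simply to keep it away from a competitor. Whether the resulting misallocation lasts depends on what happens next. If the startup's assets can move to the firm that uses them best, it matters little who bought them first.

Benkert, Letina, and Liu (2025), henceforth BLL, use this observation to distinguish acquihires from other preemptive acquisitions. An acquirer owns the startup's technology and can sell it, whereas it cannot sell the employees. Their Proposition 4 shows that a poorly matched acquirer keeps the people but passes the technology to a well-matched rival. The result rests on two simplifications: match quality takes two values, and the firms learn each other's match when they bargain. Yet match quality is private information when the startup is bought.

We ask how much of the distinction survives if it stays private. Two rivals have i.i.d. matches and may bargain over a cash sale by any procedure that lets each of them walk away. Each extra unit of profit for the technology's holder costs its rival $\rho<1$. Moving the technology to the better match therefore always raises joint profit, as in BLL. We obtain three results.

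First, efficient resale is guaranteed with two match levels and with no larger number. With $k$ levels, we construct distributions for which no procedure realizes appreciably more than the share

$$\varphi_k(\rho)=\Big[\max_{0\le r\le 1/(1-\rho)}\big(1-(1-\rho)r\big)\big(1+r+\dots+r^{k-2}\big)\Big]^{-1}\tag{1}$$

of the gains from reallocation, even under shared ownership. This share falls exponentially in $k$. We also show that the bound is always tight within a factor of two. It is exactly tight in several cases, including $\rho\ge1/2$ and equal ownership. In BLL's Cournot example, the worst-case share is exactly $8/9$ with three levels and $2/3$ with four. With ten it is below 4%.

Second, we give a bound that does not count levels. Normalize the range of match qualities to one, and let $\Gamma$ be the potential gain from reallocation. For fixed $\rho$ and small $\Gamma$, the worst-case realized gain is of order $\Gamma^{1/(1-\rho)}\log(1/\Gamma)$. At $\rho=1/2$ this is roughly the square of the potential gain.

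Third, resale can fail completely. For Pareto matches with finite mean, this happens exactly when the tail index is at most $1/(1-\rho)$. Technology is then as immobile as talent is in BLL. All our worst cases are strongly skewed, a feature that returns to innovation are known to share (Scherer and Harhoff, 2000).

**Related literature.** BLL's argument follows Katz and Shapiro (1987), where rivals license a technology if doing so is jointly profitable. Myerson and Satterthwaite (1983) show that private information obstructs efficient trade. With independent private values, however, the damage is limited. For identical distributions, a median price realizes half of the gains from trade (McAfee, 2008), and equal ownership permits full efficiency (Cramton, Gibbons, and Klemperer, 1987). Liu, Qin, Ren, and Wang (2026) prove that one half is the exact guarantee for arbitrary independent distributions. We show that none of these guarantees survives any fixed $\rho>0$, and we find the rate at which they fail.

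Rivalry makes values interdependent, as in Jehiel and Moldovanu (2000). It is well known that interdependence can shut down trade (Akerlof, 1970; Samuelson, 1984; Hendren, 2013), and our Pareto result is an instance of that logic. Fieseler, Kittsteiner, and Moldovanu (2003) and Jehiel and Pauzner (2006) show that shared ownership need not restore efficiency. Loertscher and Wasser (2019) derive optimal mechanisms for given distributions and show that equal shares are optimal when the distributions are identical. Our contribution is to identify the worst case over distributions.

Closest in this respect are Dobzinski, Eden, Goldner, Shaulker, and Tsilivis (2025). They rule out constant welfare guarantees for broad classes of interdependent values, and they ask which classes admit nontrivial guarantees for gains from trade. We give tight answers for the class generated by symmetric rivals. Durvasula and Roughgarden (2026) study worst-case gains from trade in equilibria of simple mechanisms for lemons markets, whereas we optimize over all mechanisms.

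Some of our tools are borrowed. The feasibility lemma and the Lagrangian method go back to Myerson and Satterthwaite. Liu, Qin, and Wang (2026) use type-by-type comparisons of gains and rents for private values. Our finite examples reweight a familiar geometric ladder of types, which Dobzinski et al. also use.

## 2 Model

We follow Section 6.1 of BLL but allow more than two match levels. Firms 1 and 2 compete in a product market, and a startup earns $\pi_E$ in an unrelated market. If firm $i$ absorbs the startup, its profit rises by its *match* $\theta_i$ and its rival's profit falls by $\ell(\theta_i)\ge 0$. Matches are private information. They are drawn independently from a nondegenerate distribution $F$ with finite mean and lowest value $\underline\theta\ge 0$.

**Assumption 1.** *On the support of $F$, the loss $\ell$ is affine with slope $\rho\in(0,1)$.*

We write $\sigma=1-\rho$. With two levels, Assumption 1 follows from BLL's Assumptions 3 and 4.

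A share $\tau\in(0,1]$ of both profit effects comes from the startup's technology, which can be resold. The rest comes from its people, who stay with the acquirer. Firm 1 may first buy the startup for $\pi_E$. If it does, the firms bargain over the technology. Otherwise, firm 2 may buy the startup for $\pi_E$, and the game ends. (BLL also allow resale on this last branch, but it does not occur in their equilibrium.)

Firm 1 can secure $\theta_1-\pi_E$ by buying and refusing to resell. Passing yields at most $-\mathbb E[\ell(\theta)\mathbf 1_{\theta>\pi_E}]$. Hence, if

$$\underline\theta<\pi_E<\underline\theta+\mathbb E[\ell(\theta)\mathbf 1_{\theta>\pi_E}],\tag{2}$$

every type of firm 1 buys in every equilibrium, including the types with $\theta_1<\pi_E$. With two levels, (2) is BLL's talent-hoarding condition $\lambda>\lambda_A$. For every $F$, it holds when $\pi_E$ is slightly above $\underline\theta$. We focus on this case. The acquisition then reveals nothing, and bargaining starts from the prior.

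**Bargaining.** If bargaining fails, firm 1 keeps the technology with probability $\beta$, and firm 2 obtains it otherwise. BLL's case is outright ownership, $\beta=1$. We study the same bargaining problem for all $\beta\in[0,1]$, to see whether other property rights would help.

An outcome specifies the probability $x(\theta_1,\theta_2)$ that firm 1 ends up with the technology and an integrable payment $t(\theta_1,\theta_2)$ from firm 2 to firm 1. In units of $\tau$, the firms' gains over disagreement are

$$(x-\beta)\big(\theta_1+\ell(\theta_2)\big)+t\qquad\text{and}\qquad(\beta-x)\big(\theta_2+\ell(\theta_1)\big)-t.\tag{3}$$

An outcome is *feasible* if truthful reporting is a Bayesian equilibrium and every type expects a nonnegative gain. By the revelation principle, this covers every equilibrium of every procedure in which either firm can walk away.

Like BLL, we measure efficiency by the profit that an asset generates for its user. The realized and potential gains from reallocation are

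$$G=\mathbb E[(x-\beta)(\theta_1-\theta_2)],\qquad \Gamma=\mathbb E(\theta_2-\theta_1)^+=\int F(1-F).$$

Joint profit rises by $\sigma G$. If matches are revealed, efficient bargaining yields $G=\Gamma$ for every $\beta$. Let $G^*$ be the supremum of $G$ over feasible outcomes.

**Example.** Consider BLL's linear Cournot duopoly. Normalize the slope of demand to one, and let $A$ be the demand intercept minus marginal cost. A startup that lowers the acquirer's marginal cost by $y\in[0,A)$ gives

$$\theta=\frac{4Ay+4y^2}{9},\qquad \ell=\frac{2Ay-y^2}{9},\qquad \frac{d\ell}{d\theta}=\frac{A-y}{2A+4y}.$$

The slope is at most $1/2$ and tends to $1/2$ as $y\to0$. Although $\ell$ is not affine, Corollary 1 below covers this example exactly. $\square$

## 3 Technology Hoarding

We first describe what bargaining can achieve. The firms' expected net purchases are $Y_1(\theta_1)=\mathbb E[x-\beta\mid\theta_1]$ and $Y_2(\theta_2)=\mathbb E[\beta-x\mid\theta_2]$. They satisfy $\mathbb EY_1+\mathbb EY_2=0$ and $G=\mathbb E[\theta(Y_1(\theta)+Y_2(\theta))]$.

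A *scheme* is a rule $x$ together with integrable functions $U_1,U_2\ge0$ such that

$$U_i(\theta)\ge U_i(\theta')+(\theta-\theta')Y_i(\theta')\quad\text{for all types }\theta,\theta'.\tag{4}$$

Condition (4) implies that each $Y_i$ is nondecreasing. The scheme's *rent* is $R=\mathbb EU_1+\mathbb EU_2$. For $r\ge 0$, let $V(r)$ be the supremum of $G-rR$ over all schemes.

**Lemma 1 (Feasibility).** *Under Assumption 1:*

*(i) A rule $x$ is part of a feasible outcome if and only if it is part of a scheme with $R\le\sigma G$.*

*(ii) $G^*\le V(r)/(1-\sigma r)$ for all $r\in[0,1/\sigma)$. If $V(1/\sigma)>0$, equality holds for some such $r$.*

*(iii) As a function of $\beta$, $G^*$ is smallest at $\beta=1$.*

**Proof.** (i) Let $U_i$ be the expected gains from truthful reporting. By (3) and independence, type $\theta$ obtains the right side of (4) by reporting $\theta'$. Adding the two expressions in (3) gives $R=\sigma G$.

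Conversely, take a scheme with $R\le\sigma G$ and add a constant to $U_1$ so that $R=\sigma G$. Let $t_i(\theta_i)$ be $U_i(\theta_i)$ minus firm $i$'s conditional expected non-monetary gain in (3). Then $\mathbb Et_1+\mathbb Et_2=0$. The payment $t=t_1(\theta_1)-t_2(\theta_2)+\mathbb Et_2$ gives each firm the expected receipt $t_i$, and hence the expected gain $U_i$.

(ii) If $R\le\sigma G$, then $(1-\sigma r)G\le G-rR\le V(r)$. For the second claim, note that schemes form a convex set on which $G$ and $R$ are affine, and that $V(1/\sigma)>0$ is Slater's condition. Thus $G^*=\sup[G+\nu(\sigma G-R)]$ for some multiplier $\nu\ge0$. Set $r=\nu/(1+\nu\sigma)$.

(iii) The gains (3) are linear in $(x-\beta,t)$, so mixing outcomes shows that $G^*$ is concave in $\beta$. By symmetry, it has the same value at $0$ and $1$. $\blacksquare$

Rivalry thus acts like a tax. The firms command information rents on their full matches, but only the fraction $1-\rho$ of the gain is available to pay those rents. The lemma also shows that shifting or rescaling $F$ leaves $G^*/\Gamma$ unchanged.

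**Proposition 1 (Limits of resale).** *Let Assumption 1 hold, let $k\ge2$, and define $\varphi_k=\varphi_k(\rho)$ by (1).*

*(i) For every $\varepsilon>0$, there is a distribution with $k$ levels such that $G^*\le(\varphi_k+\varepsilon)\Gamma$ for every $\beta$.*

*(ii) Every distribution with $k$ levels satisfies $G^*\ge\varphi_k\Gamma$ if at least one of the following holds: (a) $\rho\ge1/2$; (b) $\beta=1/2$; (c) $k\le3$; (d) $(k-1)\varphi_k\le1$. In all cases, $G^*\ge\varphi_k\Gamma/2$.*

*(iii) We have $\varphi_2=1$ and $\varphi_3=4(1-\rho)/(2-\rho)^2<1$. For fixed $\rho$ and $k\to\infty$,*

$$\varphi_k\sim e\rho\,(k-1)(1-\rho)^{k-2}.$$

*In particular, (d) holds for all large $k$.*

The proof is in the appendix. To see the idea behind (i), suppose that the acquirer is almost certainly a poor match and that the rival's possible matches are far apart. Selling to one level of rival requires a price that is a bargain for all better levels. Those are the rivals that hurt the seller most. For the seller to break even, the probability of a sale must fall by a factor of about $1-\rho$ with each step down the ladder. If most of the potential gain lies on the lower steps, little of it is realized.

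Part (ii) says that, in the listed cases, no other distribution is worse. The main device is to let the probability of a sale depend on the number of levels separating the two reports. Gains can then be weighed against rents separately for each pair of types.

**Corollary 1 (Cournot competition).** *In the Cournot example, for every $\beta$ and $k\ge2$, the infimum of $G^*/\Gamma$ over distributions with $k$ levels of cost reduction equals $\varphi_k(1/2)$.*

**Proof.** For general $\ell$, the proof of Lemma 1(i) applies with $\sigma G$ replaced by the joint gain $J=\mathbb E[(\theta-\ell(\theta))(Y_1+Y_2)]$. Suppose that the slope of $\ell$ lies in $[\rho',1/2]$ over the range of $F$. The function $Y_1+Y_2$ is nondecreasing with mean zero, so its product with any nondecreasing function has nonnegative mean. Applying this to $\theta/2-\ell$ and $\ell-\rho'\theta$ gives

$$G/2\le J\le(1-\rho')G.$$

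Thus $G^*$ lies between its values in the affine models with slopes $1/2$ and $\rho'$. Proposition 1(ii)(a) gives $G^*\ge\varphi_k(1/2)\Gamma$.

For the converse, fix $\rho'\in(0,1/2)$ and take the distribution from Proposition 1(i) for $\rho'$. Rescale it to cost reductions so small that the slope of $\ell$ exceeds $\rho'$. Then $G^*\le(\varphi_k(\rho')+\varepsilon)\Gamma$. Finally, let $\varepsilon\to0$ and $\rho'\to1/2$. $\blacksquare$

| Match levels $k$ | 2 | 3 | 4 | 5 | 6 | 10 |
|---|---|---|---|---|---|---|
| Worst-case share $\varphi_k(1/2)$ | 1 | 8/9 | 2/3 | 0.462 | 0.302 | 0.039 |

## 4 Dispersed Match Qualities

We now drop the restriction on the number of levels. Suppose first that matches are bounded, and normalize them to lie in $[0,1]$. Then $\Gamma\le1/4$ measures the potential gain relative to the range of possible matches.

**Proposition 2 (Bounded matches).** *Under Assumption 1, there are constants $c,C>0$, depending only on $\rho$, with the following properties.*

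*(i) Every nondegenerate $F$ on $[0,1]$ satisfies $G^*\ge c\,\Gamma^{1/(1-\rho)}\log(1/\Gamma)$ for every $\beta$.*

*(ii) There are distributions on $[0,1]$ with arbitrarily small $\Gamma>0$ such that $G^*\le C\,\Gamma^{1/(1-\rho)}\log(1/\Gamma)$ for every $\beta$.*

The proof is in the appendix. With bounded matches, some beneficial resale is always possible. The examples in (ii) are Pareto distributions capped at one. Without the cap, resale can disappear.

**Proposition 3 (Complete hoarding).** *Let Assumption 1 hold, and let $\Pr(\theta\ge p)=(\underline\theta/p)^\alpha$ for $p\ge\underline\theta>0$, with $\alpha>1$. For every $\beta$, $G^*=0$ if and only if $\alpha\le1/(1-\rho)$. In that case, an outright owner sells with probability zero in every feasible outcome.*

Suppose that this tail condition and (2) hold and that $\beta=1$. Then firm 1 buys the startup and keeps all of it in every equilibrium, whatever the technology share $\tau$. This happens although a sale would raise joint profit with probability one half.

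## 5 Robustness and Limits

**Two match levels.** BLL's resale outcome does not need their assumption that matches are revealed. Let the levels be $\theta_L<\theta_H$, with losses $\ell_L<\ell_H$. In units of $\tau$, their price is $q=(\theta_L+\theta_H+\ell_L+\ell_H)/2$, which satisfies

$$\theta_L+\ell_L<\theta_L+\ell_H<q<\theta_H+\ell_L<\theta_H+\ell_H.$$

If this price is posted, it is an equilibrium for only the low owner and only the high rival to accept. Revelation starts to matter with the third level.

**Mobile employees.** We have kept BLL's premise that the people stay with the acquirer. Suppose instead that the team can make the two firms bid for it in an ascending auction without a reserve price. As in Jehiel and Moldovanu (2000), bidding up to $\theta+\ell(\theta)$ is an equilibrium. Against a rival of type $\theta'$, winning yields $\theta-\theta'-\ell(\theta')$ and losing yields $-\ell(\theta')$. The team therefore joins the better match. In the setting of Proposition 3, the people would then move to the better match while the technology would not.

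**Richer contracts.** Our bounds concern exclusive sales for cash between firms with independent matches, which is the transaction in BLL's model. They do not cover nonexclusive licenses, payments tied to later profits, verifiable evidence about matches, or correlated matches.

## 6 Conclusion

In BLL's model, ownership prevents technology from being hoarded. We have shown that, with private information and cash sales, this guarantee is specific to two match levels. In the worst case, the benefit of being able to resell shrinks exponentially in the number of levels, and dividing ownership does not change the rate. A preemptive acquisition therefore cannot be presumed harmless merely because the startup's value lies in transferable technology.

One constant remains undetermined. For $\rho<1/2$, unequal ownership, and the finitely many $k\ge4$ that violate condition (d), we locate the worst-case share only between $\varphi_k/2$ and $\varphi_k$.

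## Appendix A: Proofs

### A.1 An upper bound for all procedures

**Lemma 2.** *Suppose that $F$ has finite support, or that its support is an interval with no atom except possibly at the top. Fix $r\ge0$ and $\theta_0\le\underline\theta$. For $p$ in the support, let*

$$B(p)=\mathbb E\big[(\theta-\theta_0-r(\theta-p))\mathbf 1_{\theta\ge p}\big].$$

*Then $V(r)\le\max\{0,\sup_pB(p)\}$ for every $\beta$. If $B<0$ throughout the support, every scheme with $G-rR\ge0$ has $Y_1=Y_2=0$ almost surely.*

**Proof.** Fix a scheme and a firm $i$. Let $I_i$ be the set of $h>0$ for which $\{Y_i>h\}$ has positive probability, and let $p_{ih}$ be the infimum of $\{Y_i>h\}$. Since $Y_i$ is nondecreasing, this set equals $\{\theta\ge p_{ih}\}$ up to a null set. Almost surely,

$$Y_i^+(\theta)=\int_{I_i}\mathbf 1_{\theta\ge p_{ih}}\,dh,\qquad U_i(\theta)\ge\int_{I_i}(\theta-p_{ih})^+\,dh.$$

For the inequality, start where $Y_i$ becomes positive and use $U_i\ge0$ there. On a finite support, add up (4) over adjacent levels. On an interval, integrate $U_i'=Y_i$, which holds almost everywhere for the Lipschitz function $U_i$ by (4).

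Since $\mathbb EY_1+\mathbb EY_2=0$ and $\theta\ge\theta_0$,

$$G-rR=\sum_i\mathbb E[(\theta-\theta_0)Y_i-rU_i]\le\sum_i\int_{I_i}B(p_{ih})\,dh.$$

The intervals $I_1$ and $I_2$ have lengths at most $1-\beta$ and $\beta$, which proves the first claim. If $B<0$ and $G-rR\ge0$, both have length zero. Then $Y_1,Y_2\le0$ almost surely, and since their means add to zero, both vanish. $\blacksquare$

### A.2 Proof of Proposition 1

Let $m=k-1$ and $S_n=1+r+\dots+r^{n-1}$, with $S_0=0$. Denote the levels by $v_1<\dots<v_k$, their probabilities by $f_j$, and the cumulative probabilities by $F_j$, with $F_0=0$. Let $\Delta_l=v_{l+1}-v_l$.

**Part (i).** The case $k=2$ is trivial. For $k\ge3$, let $r$ attain the maximum in (1). The maximand equals one and has derivative $\rho>0$ at zero, and it vanishes at $1/\sigma$. Hence $0<r<1/\sigma$. For large $K$, set

$$v_{j+1}=v_1+K^j,\qquad f_{j+1}=r^{m-j}K^{-j}\qquad(j=1,\dots,m),$$

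and put the remaining probability on $v_1$. Apply Lemma 2 with $\theta_0=v_1$. We have $B(v_1)=(1-r)S_m=1-r^m\le1$, and

$$B(v_{j+1})=\sum_{i=j}^m r^{m-i}\big[1-r(1-K^{j-i})\big]=S_{m-j+1}-rS_{m-j}+O(1/K)=1+O(1/K).$$

By Lemma 1(ii), $G^*\le(1+O(1/K))/(1-\sigma r)$ for every $\beta$. Moreover, $\Gamma\ge f_1\mathbb E[\theta-v_1]=f_1S_m$, and $f_1\to1$ as $K\to\infty$. The claim follows.

**Part (ii).** By Lemma 1(ii), the bound $G^*\ge\varphi_k\Gamma$ follows once we show that $V(1/\sigma)>0$ and

$$V(r)\ge(1-\sigma r)\varphi_k\Gamma\qquad\text{for all }r\in[0,1/\sigma).\tag{A.1}$$

By (1), the inequality $V(r)\ge\Gamma/S_m$ implies (A.1) at that $r$.

*Step 1: an accounting identity.* Call an array $z(s,b)\ge0$, indexed by levels, *monotone* if it vanishes for $s\ge b$, is nonincreasing in $s$, and is nondecreasing in $b$. It describes sales from level $s$ to level $b$. Define

$$P_j=\sum_sf_sz(s,j),\qquad Q_j=\sum_bf_bz(j,b),\qquad u_j=\sum_{l<j}\Delta_lP_l,\qquad w_j=\sum_{l\ge j}\Delta_lQ_{l+1}.$$

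Purchases $P$ are nondecreasing and sales $Q$ are nonincreasing. Hence $u\ge0$ satisfies (4) with $Y=P$, and $w\ge0$ satisfies it with $Y=-Q$. Summing over triples $(s,l,b)$, let

$$g(z)=\mathbb E[\theta(P-Q)]=\sum_{s\le l<b}f_sf_b\Delta_l\,z(s,b),$$

and let $T(z)=g(z)-r(\mathbb Eu+\mathbb Ew)$. Substituting for $u$ and $w$ gives

$$T(z)=\sum_{s\le l<b}f_sf_b\Delta_l\,\big[z(s,b)-rz(s,l)-rz(l+1,b)\big].\tag{A.2}$$

Also, $\Gamma=\sum_{s\le l<b}f_sf_b\Delta_l$. If $\beta=1$ and $z\le1$, then $x=1-z$, $U_1=w$, and $U_2=u$ form a scheme, so $V(r)\ge T(z)$.

*Step 2: separating sellers from buyers.* Suppose that a monotone array $z^0$ vanishes unless $s\le j<b$, for some fixed cut $j$. For $s<b$, let $z(s,b)=z^0(s,b)S_{b-s}/S_m$. Then $z$ is monotone and $z\le z^0$.

In each bracket of (A.2), $z(s,l)=0$ if $l\le j$, and $z(l+1,b)=0$ if $l\ge j$. So at most one of the two is nonzero, and it is at most $z^0(s,b)S_{b-s-1}/S_m$. Since $S_n-rS_{n-1}=1$,

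$$T(z)\ge g(z^0)/S_m.\tag{A.3}$$

*Step 3: the factor one half.* By Lemma 1(iii), we may take $\beta=1$. Choose $j$ and $\omega\in[0,1]$ with $\omega F_j+(1-\omega)F_{j-1}=1/2$. For a cut $i\in\{0,\dots,k\}$, the array $\mathbf 1_{s\le i<b}$ has

$$g=\sum_l\Delta_l\min\{F_i,F_l\}\min\{1-F_i,1-F_l\}.$$

Average this over $i=j$ and $i=j-1$ with weights $\omega$ and $1-\omega$. The coefficient of $\Delta_l$ becomes $(1-F_l)/2$ for $l\ge j$ and $F_l/2$ for $l<j$. Both are at least $F_l(1-F_l)/2$, so one of the two cuts has $g\ge\Gamma/2$. This is McAfee's median argument. By (A.3), $V(r)\ge\Gamma/(2S_m)$ for all $r\ge0$. In particular $V(1/\sigma)>0$, and Lemma 1(ii) gives $G^*\ge\varphi_k\Gamma/2$.

*Step 4: equal ownership.* Let $\beta=1/2$. Under the efficient rule with ties split equally, each firm's net purchase is $y_j=(F_{j-1}+F_j-1)/2$. This is increasing in $j$ and satisfies

$$\mathbb Ey=0,\qquad \mathbb E[\theta y]=\Gamma/2,\qquad \sum_{h>i}f_hy_h=F_i(1-F_i)/2.$$

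Let $y^-=\max\{-y,0\}$ and set $z^0(s,b)=y_s^-y_b^+/\mathbb Ey^+$. This array is monotone, has $g(z^0)=\Gamma/2$, and has a cut at the last $j$ with $y_j\le0$.

Take $z$ from Step 2, and let $Y=P-Q$. Then $Y$ is nondecreasing with mean zero, and $0\le P\le y^+$ and $0\le Q\le y^-$. It follows that

$$\sum_{h>i}f_hY_h\le F_i(1-F_i)/2\qquad\text{for all }i.\tag{A.4}$$

For $i\ge j$, this holds because $Y_h\le y_h$ for all $h>i$. For $i<j$, it holds because $Y_h\ge y_h$ for all $h\le i$ and both means are zero.

We use Border's (1991) theorem for two agents with i.i.d. finite types. It states that a nondecreasing vector $X\in[0,1]^k$ gives each agent's interim probability of receiving an object under some allocation rule if and only if $2\sum_{h>i}f_hX_h\le1-F_i^2$ for $i=0,\dots,k-1$.

By (A.4), $X=1/2+Y$ meets this condition. Since $2\mathbb EX=1$, the rule always assigns the technology to one of the firms. Together with $U_1=U_2=u+w$, it forms a scheme with $G-rR=2T(z)$. By (A.3), $V(r)\ge\Gamma/S_m$ for all $r\ge0$. This proves case (b).

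*Step 5: outright ownership.* For cases (a), (c), and (d), Lemma 1(iii) again lets us take $\beta=1$. Suppose that $0=W_0\le W_1\le\dots\le W_m$ satisfy

$$W_{p+p'+1}\ge1+r(W_p+W_{p'})\qquad\text{for }p,p'\ge0,\ p+p'<m.\tag{A.5}$$

Let $z(s,b)=W_{b-s}/W_m$ for $s<b$. Taking $p=l-s$ and $p'=b-l-1$ shows that every bracket in (A.2) is at least $1/W_m$. Hence $V(r)\ge\Gamma/W_m$.

For $r\ge1$, the choice $W_n=S_n$ satisfies (A.5), because $S_{p+p'+1}=1+r(S_p+r^pS_{p'})$. So (A.1) holds for $r\ge1$.

For $r<1$, take

$$W_1=1,\qquad W_2=1+r,\qquad W_n=1+2r+(n-3)r^2\quad(n\ge3).$$

To check (A.5), let $n=p+p'+1$ and note that $W_p\le1+(p-1)r$ for $p\ge1$. If both $p$ and $p'$ are positive, the right side is at most $1+2r+(n-3)r^2=W_n$. If exactly one is positive, it is at most $1+r+(n-2)r^2\le W_n$. If neither is, it equals $W_1$.

It now suffices that $(1-\sigma r)W_m\le1/\varphi_k$ for $r\in[0,1]$.

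- In case (c), this holds because $W_m=S_m$.
- In case (d), it holds because $W_m\le m\le1/\varphi_k$.
- In case (a) with $m\ge4$, write $W_m=(1+r)^2+(m-4)r^2$. On $(0,1]$, the logarithmic derivatives of $(1+r)^2$ and $r^2$ are at least $1$. That of $1-\sigma r$ is at least $-1$, since $\sigma\le1/2$. So $(1-\sigma r)W_m$ is largest at $r=1$, where $W_m=S_m$.

*Step 6: case (a) with four levels.* Evaluating (1) at $r=1$ gives $\varphi_4\le1/(3\rho)$. For $r\le1$, we have $1-\sigma r\le\rho(2-r)$, because $\sigma\le\rho$. It therefore suffices to prove that

$$V(r)\ge(2-r)\Gamma/3\qquad\text{for }0\le r\le1.\tag{A.6}$$

For $r\le1/2$, this follows from $V(r)\ge\Gamma/(1+2r)$ in Step 5. Let $1/2\le r\le1$ from now on.

Divide $T$, $V=V(r)$, and $\Gamma$ by $f_1f_4$, and set $\xi=f_3/f_4$ and $\zeta=f_2/f_1$. By (A.2), $T(z)=\sum_{s<b}\psi_{sb}z(s,b)$, where

$$\begin{aligned}
\psi_{12}&=(f_2/f_4)\Delta_1-r(1+\xi)\Delta_2,&\qquad\psi_{13}&=\xi(\Delta_1+\Delta_2)-r\Delta_3,\\
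\psi_{34}&=(f_3/f_1)\Delta_3-r(1+\zeta)\Delta_2,&\psi_{24}&=\zeta(\Delta_2+\Delta_3)-r\Delta_1,\\
\psi_{23}&=\xi\zeta\Delta_2-r(\xi\Delta_1+\zeta\Delta_3),&\psi_{14}&=\Delta_1+\Delta_2+\Delta_3.
\end{aligned}$$

For $d=0,1,2$, let $T_d=T(\mathbf 1_{b-s>d})\le V$, and define the slack $Z=\sum_dr^d(V-T_d)$. The sum $\sum_dr^dT_d$ is $T$ evaluated at the array $S_{b-s}$. For that array, every bracket in (A.2) equals one, except that the bracket for $(s,l,b)=(1,2,4)$ equals $1-r(1-r)$. Thus

$$\Gamma=(1+r+r^2)V+r(1-r)\Delta_2-Z.\tag{A.7}$$

We claim that $Z\ge\Delta_2/8$. Suppose not. Deleting one adjacent pair from $\mathbf 1_{b>s}$ leaves a monotone array. So each of $\psi_{12},\psi_{23},\psi_{34}$ is at least $T_0-V>-\Delta_2/8$.

The bounds on $\psi_{12}$ and $\psi_{34}$ show that $(f_2/f_4)\Delta_1$ and $(f_3/f_1)\Delta_3$ both exceed $3r\Delta_2/4$. Their product is $(\xi\Delta_1)(\zeta\Delta_3)$, so the AM–GM inequality gives $\xi\Delta_1+\zeta\Delta_3>3r\Delta_2/2$. The bound on $\psi_{23}$ now gives

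$$\xi\zeta>3r^2/2-1/8\ge r^2.$$

By symmetry, assume that $\xi\ge\zeta$, so that $\xi>r$. Consider the monotone array with $z(1,4)=z(2,4)=1$, $z(1,3)=r/\xi$, and zeros elsewhere. It shows that

$$V-T_2\ge\frac r\xi\psi_{13}+\psi_{24}=(r+\zeta)\Delta_2+\Big(\zeta-\frac{r^2}{\xi}\Big)\Delta_3\ge r\Delta_2.$$

Hence $Z\ge r^3\Delta_2\ge\Delta_2/8$, a contradiction. This proves the claim.

Finally, $r(1-r)-1/8\le(1-r)^2$ and $\Delta_2\le T_2\le V$. So (A.7) yields $\Gamma\le(2-r+2r^2)V$. Inequality (A.6) follows, because

$$3-(2-r)(2-r+2r^2)=(1-r)^2(2r-1)\ge0.$$

**Part (iii).** The maximum in (1) is attained at $r=0$ for $k=2$, and at $r=\rho/(2\sigma)$ for $k=3$. For general $k$, substitute $y=\sigma r$ to obtain

$$\frac{m\sigma^{m-1}}{\varphi_k}=\max_{0\le y\le1}\sum_{i=0}^{m-1}\sigma^i\,m(1-y)y^{m-1-i}.$$

Fix $i$ and let $m\to\infty$. Both the maximum of $m(1-y)y^{m-1-i}$ and its value at $y=1-1/m$ tend to $1/e$. Both are at most $m/(m-i)\le i+1$. By dominated convergence, the right side tends to $\sum_i\sigma^i/e=1/(e\rho)$. $\blacksquare$

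### A.3 Proof of Proposition 2

Let $a=1/\sigma>1$ and $r_0=(1+a)/2$.

**Part (i).** By Lemma 1(iii), take $\beta=1$. Write $s=\theta_1$ and $b=\theta_2$. Let $z(s,b)\in[0,1]$ be a probability of sale that is nonincreasing in $s$ and nondecreasing in $b$. It defines a scheme with

$$U_1(s)=\mathbb E_b\int_s^1z(y,b)\,dy,\qquad U_2(b)=\mathbb E_s\int_0^bz(s,y)\,dy.$$

Let $\mu$ be a median of $F$, and let $D=\mathbb E|\theta-\mu|=\int\min\{F,1-F\}$. Then $\Gamma\le D\le2\Gamma$. Set

$$L=2aD,\qquad \epsilon=(16a)^{-4a}/2,\qquad \delta=\epsilon D/2.$$

We first show that

$$V(r)\ge(r-1)\delta^r/2\qquad\text{for }1<r\le a.\tag{A.8}$$

*Case 1: $\mathbb E(\theta-\mu-L)^+\ge\epsilon D$ or $\mathbb E(\mu-L-\theta)^+\ge\epsilon D$.* Reflecting types and exchanging the roles of buyer and seller turns the second inequality into the first, so assume the first.

Let $X(y)=(y^{r-1}-\delta^{r-1})^+$ and $H(y)=\int_0^yX$. Direct calculation gives

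$$yX(y)-rH(y)=(r-1)\delta^{r-1}(y-\delta)^+.$$

Put $y=(b-\mu-L)^+$ and $z=\mathbf 1_{s\le\mu}X(y)$. Let $\kappa=\mathbb E[\mu-s\mid s\le\mu]\le2D$. Then

$$G-rR=F(\mu)\,\mathbb E\big[(b-\mu-(r-1)\kappa)X(y)-rH(y)\big].$$

Wherever $X(y)>0$, we have $b-\mu-(r-1)\kappa\ge y$, because $(r-1)\kappa\le L$. Moreover, $F(\mu)\ge1/2$ and $\mathbb E(y-\delta)^+\ge\epsilon D-\delta=\delta$. This gives (A.8).

*Case 2: both expectations are below $\epsilon D$.* Let $\tilde s$ and $\tilde b$ be the types clipped to $[\mu-L,\mu+L]$. Put $w=(\tilde b-\tilde s)^+$ and $z=(w/2L)^{4a-1}$. Integration gives

$$\int_0^bz(s,y)\,dy\le\frac{wz}{4a}+(b-\mu-L)^+,\qquad \int_s^1z(y,b)\,dy\le\frac{wz}{4a}+(\mu-L-s)^+.$$

Since $G\ge\mathbb E[wz]$ and $r\le a$, it follows that $G-rR\ge\mathbb E[wz]/2-2a\epsilon D$.

Now $\mathbb Ew\ge\Gamma-2\epsilon D\ge D/4$. By Jensen's inequality,

$$\mathbb E[wz]=2L\,\mathbb E\big[(w/2L)^{4a}\big]\ge4aD(16a)^{-4a}=8a\epsilon D.$$

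Thus $G-rR\ge2a\epsilon D$, which implies (A.8).

*Conclusion.* By (A.8), $V(a)>0$, and $V(r)\ge c_1\Gamma^r$ on $[r_0,a]$ for some $c_1>0$ that depends only on $\rho$. For $r\in[0,a)$, let $\eta=a-\max\{r,r_0\}>0$. Since $V$ is nonincreasing,

$$V(r)\ge c_1\Gamma^{a-\eta}\ge c_1\eta\,\Gamma^a\log(1/\Gamma).$$

Also, $1-\sigma r\le2\eta/(a-1)$. Lemma 1(ii) gives the claim with $c=c_1(a-1)/2$.

**Part (ii).** Take a small $\delta>0$, and set $r=a-1/\log(1/\delta)\in(r_0,a)$. Let $F$ have support $[\delta,1]$, with $\Pr(\theta\ge p)=(\delta/p)^r$ on that interval. In Lemma 2, take $\theta_0=0$. Then

$$B(p)=p(\delta/p)^r-(r-1)\int_p^1(\delta/y)^r\,dy=\delta^r.$$

For every $\beta$, Lemma 1(ii) therefore gives

$$G^*\le\frac{\delta^r}{1-\sigma r}=ea\,\delta^a\log(1/\delta).$$

It remains to compare $\Gamma=\int F(1-F)$ with $\delta$. Integrating over $[2\delta,3\delta]$ alone gives $\Gamma\ge3^{-a}\delta/2$. Dropping the factor $F$ on $[\delta,1]$ gives $\Gamma\le\delta/(r_0-1)$. The claim follows. $\blacksquare$

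### A.4 Proof of Proposition 3

Write $\bar F(p)=(\underline\theta/p)^\alpha$, so that $\mathbb E(\theta-p)^+=p\bar F(p)/(\alpha-1)$.

Suppose that $\sigma\alpha\le1$. In Lemma 2, take $r=\alpha$ and $\theta_0=\underline\theta$. Then $B(p)=-\underline\theta\bar F(p)<0$. A feasible outcome has $0\le R\le\sigma G$, and hence $G-\alpha R\ge(1-\sigma\alpha)G\ge0$. Lemma 2 gives $Y_1=Y_2=0$ almost surely, so $G=0$. When $\beta=1$, the probability of a sale is $\mathbb EY_2=0$.

Suppose instead that $\sigma\alpha>1$. By Lemma 1(iii), it suffices to treat $\beta=1$. Fix $p_0>\underline\theta$, and let $\bar s=\mathbb E[\theta\mid\theta\le p_0]$. For $p>p_0$, sell exactly when $\theta_1\le p_0$ and $\theta_2\ge p$. With $U_1=\bar F(p)(p_0-\theta_1)^+$ and $U_2=F(p_0)(\theta_2-p)^+$, this is a scheme, and

$$\sigma G-R=F(p_0)\bar F(p)\Big[\frac{\sigma\alpha-1}{\alpha-1}\,p-p_0+\rho\bar s\Big].$$

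This expression is positive for large $p$. By Lemma 1(i), $G^*>0$. $\blacksquare$
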